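# Worst-case limits of data-adapted two-dimensional projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-dimensional random projection maps an $n\times n$ image $X$ to the $m\times m$ matrix $AXB^T$. In a database of $L$ images, it keeps about a fraction $m^2/n^2$ of each squared distance. This paper asks how far that fraction can be raised when the orthoprojectors $A$ and $B$ are designed for the database. Assuming $L\to\infty$ and $m/\ln L\to\infty$, the best fraction that can be guaranteed for all databases is shown to be $(1+o(1))m^2/n^2$ if $Lm/n\to\infty$, and $(4+o(1))m/(nL)$ if $Lm/n\to0$. Between these regimes it is determined up to an absolute constant. Gaussian images give the upper bounds, and a construction based on sums over paths attains the constant 4 for every database. In the same two regimes, we obtain the limiting minimax error of two-dimensional compressive classification (except at one threshold value) and the worst-case energy captured by two-sided low-rank approximation.

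*Keywords:* Random projection; Compressive classification; Minimax bounds; Low-rank approximation

## 1. Introduction

Images have so many pixels that even storing a general linear map on them is costly. A common remedy is to multiply an image $X\in\mathbb R^{n\times n}$ from both sides and keep the small matrix $AXB^T$. In two-dimensional principal component analysis (2D-PCA) and its two-sided version [2,3], and in two-dimensional linear discriminant analysis (2D-LDA) [4], the factors are learned from the data. Eftekhari, Babaie-Zadeh and Abrishami Moghaddam [1] analyzed the alternative of drawing them at random (2D-RP). For a database of $L$ images and random $m\times n$ orthoprojectors with $m$ a large multiple of $\ln L$, all squared distances shrink by about $m^2/n^2$. White noise keeps its variance under the projection, so this factor governs their bound on the classification error [1, Theorem 5].

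In this paper we ask how much better any other choice of $A$ and $B$ could do. For a general linear map, knowing the database helps until $L$ is of order $n^2$. For a two-sided map, we show that the worst-case advantage disappears as soon as $L\gg n/m$. For $L\ll n/m$, the best possible replacement for $m^2/n^2$ is $4m/(nL)$. Both statements are asymptotic, with $L\to\infty$ and $m/\ln L\to\infty$, and both extend to rectangular outputs. They are applied to two problems: (1) 2D compressive classification, and (2) low-rank approximation of a collection of images.

Classification from general linear measurements has been studied for both random and designed maps [6,7]. For two-sided maps, the closest earlier work concerns the best rank-one approximation ratio of a tensor space [8,9]. This is the case $m=1$, with total energy in place of pairwise distances. For $L\le n$, a fraction $1/(nL)$ of the energy can always be captured, and Li, Nakatsukasa, Soma and Uschmajew [9] characterize the cases of equality. Random tensors show that this order is correct [9,10], and bounds with unspecified constants are known for Gaussian tensors at higher multilinear rank [11]. The orders of magnitude below therefore follow from standard methods. Our main contribution is the sharp constant, and above all the proof that it is attained for every database and for all pairs of images at once. We know of no earlier result of this kind. The constant is not visible at rank one, where the extremal tensors of [9] give 1 in place of 4.

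Several ideas in the proofs are borrowed. The construction is modeled on the Alon–Boppana bound [12] and Hoory's version of it for irregular graphs [13]. It uses sums over self-avoiding paths, as in [14], together with matching pursuit [15] and pessimistic estimators [16]. The sharp upper bound uses the splitting into creation and annihilation operators of Haagerup and Pisier [17], with weights suggested by Lehner's formula [18]. Related norm bounds for Gaussian matrices with matrix coefficients appear in [19,20].

Section 2 reviews the one-dimensional case. Section 3 states the main results, and Section 4 gives the two applications. The proofs of the theorems are in the appendices.

## 2. Adapted 1D projection

As in [1], an *orthoprojector* is a matrix with orthonormal rows. We write $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|$ for the Euclidean or operator norm. The following form of the Johnson–Lindenstrauss estimate [5] is standard.

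**Lemma 1.** *Let $A$ be a uniformly random $m\times n$ orthoprojector and $M$ a fixed matrix with $n$ rows. Then $\mathbb E\|AM\|_F^2=\frac mn\|M\|_F^2$ and, for $\delta\in(0,1)$,*
$$\Pr\Big\{\|AM\|_F^2<(1-\delta)\frac mn\|M\|_F^2\Big\}\le e^{-\delta^2m/4}.$$

Indeed, for a unit vector $x$, the product of $\|Ax\|^2$ and an independent $\chi^2_n$ variable is $\chi_m^2$. Jensen's inequality gives $\mathbb Ee^{-\tau n\|Ax\|^2}\le\mathbb Ee^{-\tau\chi_m^2}$ for $\tau>0$. The ratio $\|AM\|_F^2/\|M\|_F^2$ is a convex combination of such variables $\|Ax\|^2$, so it obeys the same inequality, and Chernoff's bound applies.

Now regard $L\le n^2$ images as vectors and take $m^2$ orthonormal measurements, with $L\to\infty$ and $m^2/\ln L\to\infty$. If $m^2\ge L$, we can keep the whole span of the images. Otherwise we can project at random inside a subspace of dimension $L$ containing them. This keeps a fraction
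$$(1-o(1))\min\{1,m^2/L\}\tag{1}$$
of every squared distance. No design does better in the worst case. To see this, note that any $Y_1,\dots,Y_L$ satisfy
$$\min_{i\ne j}\|Y_i-Y_j\|_F^2\le\frac1{L(L-1)}\sum_{i\neq j}\|Y_i-Y_j\|_F^2\le\frac2{L-1}\sum_l\|Y_l\|_F^2 .\tag{2}$$
If the $Y_l$ are the projections of orthonormal images, the last sum is at most $m^2$.

## 3. Adapted 2D projection

Throughout, $n\ge m_1\ge m_2$. Unless stated otherwise, $A$ and $B$ are orthoprojectors of sizes $m_1\times n$ and $m_2\times n$.

**Definition 1.** For a set $\mathcal X=\{X_1,\dots,X_L\}\subset\mathbb R^{n\times n}$ of distinct images, let
$$r(\mathcal X;A,B)=\min_{i\ne j}\frac{\|A(X_i-X_j)B^T\|_F^2}{\|X_i-X_j\|_F^2},\qquad r^*=\inf_{\mathcal X}\max_{A,B}r(\mathcal X;A,B).$$

Thus $r^*$ is the best guarantee available to a designer who knows the database. It will be expressed through
$$r_0=\frac{m_1m_2}{n^2},\qquad r_1=\frac1n\min\Big\{m_2,\frac{(\sqrt{m_1}+\sqrt{m_2})^2}{L}\Big\},\qquad\lambda=\frac{Lm_2}{n}.$$

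Our first result gives a database that is difficult for all pairs $(A,B)$ at once. It is proved in Appendix A.

**Theorem 1.** *Let $G_1,\dots,G_L$ be $n\times n$ images whose entries are all independent $\mathcal N(0,1)$ variables, and put $H(A,B)=(Ln^2)^{-1}\sum_l\|AG_lB^T\|_F^2$.*

*(a) Let $\nu=1/\lambda+1/(m_1m_2)$. There is an absolute constant $C_0$ such that, with probability at least $1-2e^{-n/2}$, all $A,B$ satisfy*
$$\frac1{Ln^2}\sum_l\Big|\|AG_lB^T\|_F^2-m_1m_2\Big|\le C_0r_0(\sqrt\nu+\nu),\tag{3}$$
$$H(A,B)\le\big(1+2/\sqrt L\big)^2\,m_2/n.\tag{4}$$

*(b) Given $\varepsilon>0$, there is $C=C(\varepsilon)$ such that, if $\lambda\le1/C$, then with probability at least $1-e^{-n/C}$ all $A,B$ satisfy*
$$H(A,B)\le(1+\varepsilon)\frac{(\sqrt{m_1}+\sqrt{m_2})^2}{nL}.\tag{5}$$

The next result, proved in Appendix B, goes in the other direction and assumes nothing about the images.

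**Theorem 2.** *Given $\varepsilon\in(0,1)$, there is $C=C(\varepsilon)$ with the following property. If $L\ge C$ and $m_2\ge C\ln L$, then every set $\mathcal X$ of $L$ distinct images admits $A,B$ with*
$$r(\mathcal X;A,B)\ge(1-\varepsilon)\max\{r_0,r_1\}.$$

For $m_1=m_2=m$, drawing $B$ at random and then fitting $A$ as in Section 2 guarantees $m/(nL)$. Theorem 2 fits each factor to the other. The two fits add coherently, which doubles the guaranteed distance and so multiplies its square by four.

Together, the two theorems determine $r^*$, as shown in Appendix C.

**Theorem 3.** *Let the parameters vary so that $L\to\infty$ and $m_2/\ln L\to\infty$. Then*
$$r^*=\begin{cases}(1+o(1))\,r_0&\text{if }\lambda\to\infty,\\(1+o(1))\,r_1&\text{if }\lambda\to0.\end{cases}$$
*With no condition on $\lambda$, the ratio $r^*/\max\{r_0,r_1\}$ eventually lies between $1-o(1)$ and an absolute constant.*

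Table 1 compares this with the 1D case. In the range $n/m\ll L\ll n^2$, with $m\ll n$, adaptation improves a general projection by an unbounded factor. In the worst case it improves a two-sided projection only by a factor $1+o(1)$.

**Table 1.** Asymptotic worst-case fraction of squared distance kept by $m^2$ measurements, for $m_1=m_2=m$, $L\to\infty$ and $m/\ln L\to\infty$.

| | 1D | 2D |
|---|---|---|
| Random | $m^2/n^2$ | $m^2/n^2$ |
| Best adapted, $L\ll n/m$ | $\min\{1,m^2/L\}$ | $4m/(nL)$ |
| Best adapted, $n/m\ll L\le n^2$ | $\min\{1,m^2/L\}$ | $m^2/n^2$ |

The shape of the output, which was examined experimentally in [1], also enters Theorem 3. For a fixed number $m_1m_2$ of measurements, $r_0$ does not depend on the shape, whereas $(\sqrt{m_1}+\sqrt{m_2})^2$ is smallest for a square. The point at which adaptation stops helping, $L\approx n/m_2$, depends only on the shorter side.

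## 4. Applications of adapted 2D projection

### 4.1. 2D compressive classification

We use the model of [1]. An image $X_T$ is drawn uniformly from $\mathcal X$, and one observes $A(X_T+N)B^T$, where $N$ has independent $\mathcal N(0,\sigma^2)$ entries. Let $Err(\mathcal X;A,B)$ be the Bayes error and $d_{min}=\min_{i\neq j}\|X_i-X_j\|_F$. The minimax error at signal-to-noise ratio $s$ is
$$Err^*(s)=\sup_{\mathcal X:\ d_{min}^2\ge s\sigma^2}\ \inf_{A,B}\ Err(\mathcal X;A,B).$$
Every $m\times n$ matrix is an $m\times m$ matrix times an orthoprojector. Allowing arbitrary $A$ and $B$, such as those produced by 2D-LDA, therefore does not change the infimum. The following theorem is proved in Appendix D.

**Theorem 4.** *Let $L\to\infty$ and $m_2/\ln L\to\infty$, and fix $x\in(0,\infty)$.*

*(a) Suppose that $\lambda\to\infty$ and $sr_0/(4\ln L)\to x$. If $x<1$, then $Err^*(s)\to1$. If $x>1$, then $Err^*(s)\to0$, and independent uniformly random orthoprojectors already give vanishing expected error.*

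*(b) Suppose that $\lambda\to0$, $m_1/(Lm_2)\to0$ and $sr_1/(4\ln L)\to x$. Then $Err^*(s)\to\max\{0,1-x\}$.*

For square outputs and $L\gg n/m$, there is thus a sharp threshold at $d_{min}^2/\sigma^2=4n^2\ln L/m^2$, and 2D-RP attains it. For $L\ll n/m$, the minimax error falls linearly in $s$ and reaches zero at $d_{min}^2/\sigma^2=nL\ln L/m$. Below that level, an asymptotically optimal design serves a fraction $x$ of the classes and gives up on the others.

Part (a) also shows that the error bound printed in [1, Theorem 5], namely $\exp(-(1-\varepsilon)sr_0/2)$, needs a correction that depends on $L$. For $0<x<1$ that expression tends to zero, while the error can tend to one. The factor $m^2/n^2$ identified there is nevertheless the right one, even for designed projections, once $L\gg n/m$.

### 4.2. Low-rank approximation of image collections

The two-sided version of 2D-PCA [3] chooses $A$ and $B$ to maximize the total captured energy. Its worst-case value is
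$$e^*=\inf_{(X_1,\dots,X_L)\neq0}\ \max_{A,B}\ \frac{\sum_l\|AX_lB^T\|_F^2}{\sum_l\|X_l\|_F^2}.$$
Equivalently, $\sqrt{e^*}$ is the best approximation ratio of $n\times n\times L$ tensors at multilinear rank $(m_1,m_2,L)$. Here the logarithmic condition on $m_2$ is not needed (see Appendix C).

**Theorem 5.** *If $L\to\infty$ and $m_2\to\infty$, then all conclusions of Theorem 3 hold with $e^*$ in place of $r^*$.*

Some condition on $m_2$ is necessary. If $n$ is a sufficiently large power of two, the Hurwitz–Radon construction gives $L$ matrices such that $\sum_lc_lX_l$ is orthogonal for every unit vector $c$ (see [9]). For $m_1=m_2=1$ these give $e^*\le1/(nL)$, which is a quarter of $r_1$ when $L\ge4$.

## 5. Conclusions

For large $L$ and $m\gg\ln L$, we determined how far the factor $m^2/n^2$ of 2D-RP can be improved in the worst case. No asymptotic improvement is possible when $L\gg n/m$, and the best improvement is a factor $(4+o(1))n/(mL)$ when $L\ll n/m$. The leading constant remains open when $L$ is comparable to $n/m$, and fixed $L$ is not covered. Our constants $C(\varepsilon)$ are large, so the results give no numerical prediction at the sizes used in the experiments of [1]. We have also not studied the cost of computing the projections in Theorem 2.

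## Appendix A. Proof of Theorem 1

We use the following standard facts [21,22].

- The unit ball and the unit sphere of a $d$-dimensional normed space have $\delta$-nets of size at most $(3/\delta)^d$, for $\delta\in(0,1)$.
- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.
- A $p\times q$ standard Gaussian matrix has expected norm at most $\sqrt p+\sqrt q$.
- Consider a centered Gaussian quadratic form whose matrix has rank at most $d$ and norm at most one. Its absolute value exceeds $2\sqrt{du}+2u$ with probability at most $2e^{-u}$.

**Proof of (a).** We follow the usual net argument for low-rank matrices [23]. Let $\mathcal S_m$ be the set of symmetric $n\times n$ matrices of rank at most $m$ and norm at most one. Each is a product $UV^T$ of two $n\times m$ contractions. Taking $1/32$-nets for the factors shows that $\mathcal S_m$ contains a $1/8$-net, in operator norm, of size at most $96^{2mn}$.

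For signs $\epsilon_l=\pm1$, define the bilinear form
$$\Theta_\epsilon(P,Q)=\sum_l\epsilon_l\big(\operatorname{tr}(PG_lQG_l^T)-\operatorname{tr}P\operatorname{tr}Q\big).$$
If $P,P'\in\mathcal S_m$ and $\|P-P'\|\le1/8$, then $8(P-P')$ is a sum of two members of $\mathcal S_m$. Hence the supremum of $|\Theta_\epsilon|$ over $\mathcal S_{m_1}\times\mathcal S_{m_2}$ is at most twice its maximum over the nets.

For fixed $P$ and $Q$, the tail bound for quadratic forms applies with $d=Lm_1m_2$. Take $u=21(m_1n+L)=21\nu d$ and a union bound over the nets and the signs. With probability at least $1-e^{-n}$, all the suprema are at most $C_0d(\sqrt\nu+\nu)$. Setting $P=A^TA$ and $Q=B^TB$, and choosing the signs to match, gives (3).

The $Ln\times n$ matrix obtained by stacking the $G_l$ has norm at most $\sqrt{Ln}+2\sqrt n$ with probability at least $1-e^{-n/2}$. Since $\|B\|_F^2=m_2$ and $\|A\|=1$, this gives (4). □

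For (b), let $D=(D_1,\dots,D_L)$ be a tuple of $m_1\times m_2$ matrices, and put
$$f(D)=\max_{A,B}\sum_l\langle D_l,AG_lB^T\rangle .$$

**Lemma 2.** *If $\sum_l\|D_l\|_F^2=1$, then for every integer $p\ge1$,*
$$\mathbb Ef(D)\le(\sqrt{m_1}+\sqrt{m_2})\sqrt{n+p}\,(nm_2)^{1/(2p)}.$$

**Proof.** Put $S=\sum_lD_lD_l^T$ and $T=\sum_lD_l^TD_l$. Both have trace one. Define $\mathcal G:\mathbb R^{n\times m_2}\to\mathbb R^{n\times m_1}$ by $\mathcal GV=\sum_lG_lVD_l^T$, so that $f(D)=\max_{A,B}\langle A^T,\mathcal GB^T\rangle$. We can write $\mathcal G=\sum_kg_kH_k$, where $k=(l,i,j)$, $g_k=(G_l)_{ij}$ and $H_kV=e_ie_j^TVD_l^T$.

Let $U$ and $V$ be polynomials in $g$ of degree at most $p$, with values in $\mathbb R^{n\times m_1}$ and $\mathbb R^{n\times m_2}$. Write $|V|^2=\mathbb E\|V\|_F^2$ and $\mathcal G^+V=\sum_kH_k(g_kV-\partial_kV)$. Gaussian integration by parts gives
$$|\mathcal G^+V|^2=\sum_k|H_kV|^2+\sum_{k,k'}\mathbb E\langle H_k\partial_{k'}V,\,H_{k'}\partial_kV\rangle .$$
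The first sum equals $n|VT^{1/2}|^2$. A term of the second sum vanishes unless $k$ and $k'$ have the same row index $i$. By the inequality $\langle a,b\rangle\le(\|a\|^2+\|b\|^2)/2$, that sum is at most
$$\sum_{k'}\sum_{k:\,i=i'}|H_k\partial_{k'}V|^2=\sum_{k'}|\partial_{k'}VT^{1/2}|^2\le p\,|VT^{1/2}|^2,$$
where the last step follows by expanding in Hermite polynomials. Thus $|\mathcal G^+V|\le\sqrt{n+p}\,|VT^{1/2}|$. The same argument for the adjoint gives $|(\mathcal G^*)^+U|\le\sqrt{n+p}\,|US^{1/2}|$. Integrating by parts again,
$$\mathbb E\langle U,\mathcal GV\rangle=\mathbb E\langle U,\mathcal G^+V\rangle+\mathbb E\langle(\mathcal G^*)^+U,V\rangle\le\sqrt{n+p}\,\big(|U|\,|VT^{1/2}|+|US^{1/2}|\,|V|\big).\tag{6}$$

Define positive definite matrices $\alpha$ and $\beta$ by
$$\alpha^2=m_1^{-1/2}I+m_2^{1/2}S,\qquad\beta^2=m_1^{1/2}T+m_2^{-1/2}I.$$
Then $\operatorname{tr}\alpha^2=\operatorname{tr}\beta^2=\sqrt{m_1}+\sqrt{m_2}$. By the Cauchy–Schwarz inequality, the bracket in (6) is at most $|U\alpha|\,|V\beta|$. So the operator $\mathcal KV=\mathcal G(V\beta^{-1})\alpha^{-1}$ satisfies $\mathbb E\langle U,\mathcal KV\rangle\le\sqrt{n+p}\,|U|\,|V|$.

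Taking $U=\mathcal KV$ shows that $|\mathcal KV|\le\sqrt{n+p}\,|V|$ whenever $\deg V<p$. The same holds for $\mathcal K^*$. Apply $p$ alternating factors $\mathcal K,\mathcal K^*,\dots$ to each member of a fixed orthonormal basis of $\mathbb R^{n\times m_2}$, and sum the squared norms. This gives
$$\mathbb E\|\mathcal K\|^{2p}\le\mathbb E\operatorname{tr}(\mathcal K^*\mathcal K)^p\le nm_2(n+p)^p.$$
Finally, $\langle A^T,\mathcal GB^T\rangle=\langle A^T\alpha,\mathcal K(B^T\beta)\rangle\le(\sqrt{m_1}+\sqrt{m_2})\|\mathcal K\|$ for all $A,B$. □

**Proof of (b).** Fix a small $\delta>0$. The condition $\lambda\le1/C$ forces $n\ge C$. For large $C$, Lemma 2 with $p=\lceil\sqrt n\rceil$ therefore gives $\mathbb Ef(D)\le(1+\delta)(\sqrt{m_1}+\sqrt{m_2})\sqrt n$ for each unit $D$.

The variable $f(D)$ is 1-Lipschitz in $g$, and $D$ ranges over the unit sphere in dimension $Lm_1m_2=\lambda m_1n$. Take $C$ so large that $\lambda\ln(3/\delta)\le\delta^2/4$. Then, with probability at least $1-e^{-\delta^2n/4}$, we have $f(D)\le\mathbb Ef(D)+\delta\sqrt{m_1n}$ throughout a $\delta$-net of this sphere. Since $f$ is a seminorm,
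$$\max_{A,B}\sqrt{Ln^2H(A,B)}=\max_{D\text{ unit}}f(D)\le\frac{1+2\delta}{1-\delta}(\sqrt{m_1}+\sqrt{m_2})\sqrt n .$$
For small $\delta$ this is (5). □

## Appendix B. Proof of Theorem 2

We use Gaussian hypercontractivity [24, Chapter 5]. If $F$ is a polynomial of degree at most $d$ in Gaussian variables, with values in a Euclidean space, then
$$\|F\|_{L^q}\le(q-1)^{d/2}\|F\|_{L^2}\quad(q\ge2),\qquad\|F\|_{L^2}\le3^d\|F\|_{L^1}.\tag{7}$$
We also use the Gaussian Poincaré inequality $\mathbb E\|F-\mathbb EF\|^2\le\sum_k\mathbb E\|\partial_kF\|^2$. Norms of random matrices in $L^q$ refer to the Frobenius norm.

The main step is to construct a random projection of bounded rank that serves every matrix in a given subspace.

**Lemma 3.** *Given $\delta\in(0,1/10)$ and $\Lambda\ge1$, there are integers $t\ge1/\delta$, $K$ and $L_0$ with the following property. Let $t_2=t\le t_1\le2\Lambda t$ and $L\ge L_0$. Let $\mathcal V\subset\mathbb R^{n\times n}$ be a subspace of dimension at most $L$, and put $\gamma=(\sqrt{t_1}+\sqrt{t_2})/\sqrt{nL}$. Then there are random orthogonal projections $P,Q$ of $\mathbb R^n$, of ranks at most $t_1,t_2$, such that*
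$$\mathbb E\min\{\|PXQ\|_F^2,\,K\gamma^2\}\ge(1-6\delta)\gamma^2\quad\text{for all }X\in\mathcal V\text{ with }\|X\|_F=1 .$$

**Proof.** We may assume $\mathcal V\neq\{0\}$. Fix an integer $h>2/\delta$. We take $t>2h^2/\delta$, so that
$$\kappa=(1-1/h)(1-h^2/t)>1-\delta.$$
One further lower bound on $t$ is imposed in Step 4, and $L_0$ is chosen in Step 5.

*Step 1: sums over paths.* Consider the complete bipartite graph with $t_1$ left vertices and $t_2$ right vertices. Attach to each edge $e=ab$ an independent standard Gaussian element $W_e$ of $\mathcal V$.

Let $\Omega$ be a positive semidefinite operator on $\mathcal V$ with trace one, eigenvalues $\omega_l$ and orthonormal eigenvectors $E_l\in\mathcal V$. The $n\times n$ matrices
$$\Phi=\sum_l\omega_lE_lE_l^T,\qquad\Psi=\sum_l\omega_lE_l^TE_l$$
have trace one. For a left vertex $a$ and a right vertex $b$, put
$$M_{ab}=\Omega^{1/2}(W_{ab})\,\Psi^{-1/2},\qquad M_{ba}=\Omega^{1/2}(W_{ab})^T\,\Phi^{-1/2},$$
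where the inverses are pseudo-inverses. If $\omega_l>0$, then $E_l$ vanishes on $\ker\Psi$ and $E_l^T$ vanishes on $\ker\Phi$. Therefore
$$\mathbb EM_{ab}\Psi M_{ab}^T=\Phi,\quad\mathbb EM_{ba}\Phi M_{ba}^T=\Psi,\quad\mathbb EM_{ab}^TM_{ab}\preceq I,\quad\mathbb EM_{ba}^TM_{ba}\preceq I.\tag{8}$$
Attach to the vertices independent seeds $\zeta_a\sim\mathcal N(0,\Phi)$ and $\zeta_b\sim\mathcal N(0,\Psi)$, independent of the $W_e$.

A *path* will mean a self-avoiding path $\pi=(z_0,\dots,z_j)$ of length $0\le j<h$. Let $w_\pi\le t^{-j}$ be the probability that simple random walk from $z_0$ follows $\pi$. Define
$$F_\pi=\sqrt{w_\pi}\,M_{z_0z_1}\cdots M_{z_{j-1}z_j}\zeta_{z_j},\qquad u_a=\frac1{\sqrt h}\sum_{\pi\text{ from }a}F_\pi,\qquad v_b=\frac1{\sqrt h}\sum_{\pi\text{ from }b}F_\pi .$$
By (8), $F_\pi$ has covariance $w_\pi\Phi$ if $z_0$ is a left vertex, and $w_\pi\Psi$ otherwise. Let $U$ and $V$ be the matrices with columns $u_a$ and $v_b$. For $X\in\mathcal V$, let $\Xi$ be the $t_1\times t_2$ matrix with entries $\xi_{ab}=\langle W_{ab},X\rangle$, and put
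$$Z_X=U\Xi V^T,\qquad\Gamma_\Omega(X)=\mathbb E\langle X,Z_X\rangle=\sum_{a,b}\mathbb E\,\xi_{ab}\,u_a^TXv_b .$$

*Step 2: the correlation.* Let $\pi$ start at $a$ and $\pi'$ at $b$. By symmetry under sign changes, $\mathbb E\,\xi_{ab}F_\pi^TXF_{\pi'}$ vanishes unless the two paths have the same endpoint and their edge sets differ exactly in $ab$. Since the paths are self-avoiding, this means that $\pi=(a,\pi')$ or $\pi'=(b,\pi)$. The expectation in these two cases is, respectively,
$$t_2^{-1/2}w_{\pi'}\langle\Omega^{1/2}(X),X\Psi^{1/2}\rangle\qquad\text{and}\qquad t_1^{-1/2}w_\pi\langle\Omega^{1/2}(X),\Phi^{1/2}X\rangle .$$
For each $j\le h-2$, a walk of length $j$ from one end of the edge $ab$ is self-avoiding and misses the other end with probability at least $1-h^2/t$. Hence, for some $\kappa_1,\kappa_2\ge\kappa$,
$$\Gamma_\Omega(X)=\kappa_1t_1\sqrt{t_2}\,\langle\Omega^{1/2}(X),X\Psi^{1/2}\rangle+\kappa_2t_2\sqrt{t_1}\,\langle\Omega^{1/2}(X),\Phi^{1/2}X\rangle .\tag{9}$$

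Let $\psi_i$ and $y_i$ be the eigenvalues and orthonormal eigenvectors of $\Psi$. The numbers $q_{li}=\omega_l\|E_ly_i\|^2$ form a probability distribution with marginals $\omega_l$ and $\psi_i$, and
$$\theta:=\sum_l\omega_l\langle\Omega^{1/2}(E_l),E_l\Psi^{1/2}\rangle=\sum_{l,i}q_{li}\sqrt{\omega_l\psi_i}.$$
Let $J$ be any set of indices $l$. Summing over the pairs with $l\in J$ and $q_{li}>0$, Hölder's inequality gives
$$\sum_{l\in J}\omega_l=\sum q_{li}\le\theta^{1/2}\Big(\sum\frac{q_{li}}{\omega_l}\Big)^{1/4}\Big(\sum\frac{q_{li}}{\psi_i}\Big)^{1/4}\le\theta^{1/2}(|J|\,n)^{1/4}.$$
Taking all indices gives $\theta\ge(nL)^{-1/2}$. Taking only the index of the largest eigenvalue gives $\theta\ge\|\Omega\|^2n^{-1/2}$. The same two bounds hold for the term containing $\Phi$. So, with $p_\Omega=\min\{1,\|\Omega\|^{-2}L^{-1/2}\}$, equation (9) yields
$$p_\Omega\sum_l\omega_l\Gamma_\Omega(E_l)\ge\kappa\sqrt{t_1t_2}\,\gamma,\qquad p_\Omega\|\Omega\|\le\sqrt{p_\Omega}\,\|\Omega\|\le L^{-1/4}.\tag{10}$$

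*Step 3: one construction for all $X$.* Put $\mu=(1-\delta)\sqrt{t_1t_2}\,\gamma$, and identify quadratic forms on $\mathcal V$ with symmetric operators. We claim that the convex hull of the forms $p_\Omega\Gamma_\Omega$ meets the open convex set $\{\Gamma\succ\mu I\}$. Otherwise, separation gives a positive semidefinite $\Omega$ of trace one such that $\operatorname{tr}(\Omega\Gamma)\le\mu$ throughout the hull. This contradicts (10) at $\Gamma=p_\Omega\Gamma_\Omega$.

There are therefore finitely many $\Omega_k$ and weights $\rho_k\ge0$ with
$$\sum_k\rho_k\le1,\qquad\sum_k\rho_k\|\Omega_k\|\le L^{-1/4},\qquad\sum_k\rho_k\Gamma_{\Omega_k}\succeq\mu I.\tag{11}$$
Carry out Step 1 for each $\Omega_k$, with the same $W_e$ but with independent seeds, to obtain vectors $F_\pi^{(k)}$. From now on let $F_\pi=\sum_k\sqrt{\rho_k}F_\pi^{(k)}$, and define $U$, $V$ and $Z_X$ from these vectors. Let $P$ and $Q$ project onto the column spaces of $U$ and $V$. These projections do not depend on $X$.

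Fix a unit $X\in\mathcal V$. Cross terms between different $k$ have mean zero, so (11) gives
$$\mathbb E\langle X,Z_X\rangle\ge\mu,\qquad\mathbb E\|F_\pi\|^2\le w_\pi.\tag{12}$$

*Step 4: the norms of $U$ and $V$.* Distinct paths from the same vertex have distinct edge sets, so their vectors $F_\pi$ are orthogonal in $L^2$. Thus $\mathbb E\|U\|_F^2\le t_1$. The variance of $\|U\|_F^2$ is a sum of terms
$$h^{-2}\operatorname{Cov}\big(\langle F_{\pi_1},F_{\pi_2}\rangle,\langle F_{\pi_3},F_{\pi_4}\rangle\big),$$
where $\pi_1,\pi_2$ have a common starting vertex, and so do $\pi_3,\pi_4$. Such a term vanishes by independence if the two pairs share no vertex. It vanishes by a sign change if some edge is used an odd number of times in total.

In every remaining term the union of the four paths is connected. If their total length is $\ell$, this union has at most $\ell/2$ edges and hence at most $\ell/2+1$ vertices. There are $O_h((t_1+t_2)^{\ell/2+1})$ such quadruples. Each contributes $O_h(t^{-\ell/2})$, by Hölder's inequality, (7) and (12). The variance is therefore $O_{h,\Lambda}(t)$. The same argument applies to $V$. Choosing $t$ large in terms of $h$, $\Lambda$ and $\delta$, we obtain
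$$\mathbb E\|U\|_F^4\le(1+\delta)t_1^2,\qquad\mathbb E\|V\|_F^4\le(1+\delta)t_2^2.\tag{13}$$

*Step 5: the norm of $Z_X$.* Write $W_e=\xi_eX+W_e^\circ$. The $\xi_e$ are independent standard Gaussian variables, and they are independent of the $W_e^\circ$ and the seeds. Let $U^\circ$ and $V^\circ$ be the averages of $U$ and $V$ over the $\xi_e$. By Cauchy–Schwarz, Jensen and (13),
$$\mathbb E\|U^\circ\Xi V^{\circ T}\|_F^2=\mathbb E\,\|U^\circ\|_F^2\|V^\circ\|_F^2\le(1+\delta)t_1t_2.\tag{14}$$

For $e\in\pi$, the derivative $\partial F_\pi^{(k)}/\partial\xi_e$ is obtained by replacing $W_e$ with $X$. By (8), the vector to the right of the replaced factor has covariance $\Phi$ or $\Psi$, which cancels the inverse square root in that factor. The factors to its left do not increase the mean square norm. Hence
$$\mathbb E\|\partial F^{(k)}_\pi/\partial\xi_e\|^2\le w_\pi\|\Omega_k^{1/2}(X)\|_F^2\le w_\pi\|\Omega_k\|.$$
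For a fixed edge $e$ and a fixed starting vertex, these derivatives are orthogonal in $L^2$ for distinct pairs $(\pi,k)$. Each path has fewer than $h$ edges. The Poincaré inequality in the variables $\xi_e$, together with (11), now gives
$$\mathbb E\|u_a-u_a^\circ\|^2\le\frac1h\sum_{\pi\text{ from }a}h\,w_\pi\sum_k\rho_k\|\Omega_k\|\le hL^{-1/4},$$
and likewise for $v_b$. Next,
$$Z_X-U^\circ\Xi V^{\circ T}=(U-U^\circ)\Xi V^T+U^\circ\Xi(V-V^\circ)^T.$$
By Hölder's inequality and (7) with $q=6$, the $L^2$ norm of this difference is $O_{h,\Lambda,t}(L^{-1/8})$. Combining this with (14), and taking $L_0$ large, we get
$$\|Z_X\|_{L^2}\le(1+\delta)\sqrt{t_1t_2}.\tag{15}$$

*Step 6: truncation.* The variable $\varphi=\langle X,Z_X\rangle$ is a polynomial of degree at most $2h+1$, and $\mathbb E|\varphi|\ge\mu$ by (12). Put $\tilde\varphi=\mu|\varphi|/\mathbb E|\varphi|$. Then $\tilde\varphi\le|\varphi|$ and $\mathbb E\tilde\varphi=\mu$, and (7) gives $\|\tilde\varphi\|_{L^2}\le3^{2h+1}\mu$.

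Choose $K$ with $\sqrt K\ge3^{2h+1}/\delta$, and let $\eta=\min\{\|PXQ\|_F,\sqrt K\gamma\}$. Since $Z_X=PZ_XQ$, we have $|\varphi|\le\|PXQ\|_F\|Z_X\|_F$. Whichever term attains the minimum in $\eta$, it follows that
$$\tilde\varphi\le\eta\Big(\|Z_X\|_F+\frac{\tilde\varphi}{\sqrt K\gamma}\Big).$$
Taking expectations and using Cauchy–Schwarz and (15), we find $\mu\le\|\eta\|_{L^2}(1+2\delta)\sqrt{t_1t_2}$. Thus $\|\eta\|_{L^2}\ge(1-3\delta)\gamma$, which proves the lemma. □

**Proof of Theorem 2.** Let $\delta=\varepsilon/10$ and $\Lambda=\delta^{-2}$. Let $\mathcal D$ be the set of differences $X_i-X_j$ with $i<j$. Throughout, $C$ is taken sufficiently large in terms of $\delta$.

Apply Lemma 1 first to $B$ and then to $A$, with a union bound over $\mathcal D$. Independent uniformly random orthoprojectors then satisfy
$$r(\mathcal X;A,B)\ge(1-\delta)^2r_0\quad\text{with probability at least }1-L^2e^{-\delta^2m_2/4}.\tag{16}$$
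It remains to attain $(1-\varepsilon)r_1$.

*Case 1: $m_1\ge\Lambda m_2$.* Choose $B$ at random as above. The columns of all the $X_lB^T$ lie in a subspace of dimension $\max\{m_1,\min\{n,Lm_2\}\}$. Choose $A$ uniformly at random with rows in this subspace. By Lemma 1, with positive probability,
$$r(\mathcal X;A,B)\ge(1-\delta)^2\min\{m_2,m_1/L\}/n.$$
This suffices, because here $(\sqrt{m_1}+\sqrt{m_2})^2\le(1+\delta)^2m_1$.

*Case 2: $m_1<\Lambda m_2$.* Take $t$ and $K$ from Lemma 3, and set $R=\lfloor m_2/t\rfloor$, $t_1=\lfloor m_1/R\rfloor$ and $t_2=t$. Then $t\le t_1\le2\Lambda t$ and $(1-\delta)m_i\le Rt_i\le m_i$ for $i=1,2$. Consequently
$$(1-\delta)r_1\le R\gamma^2\le4/L\le\delta.\tag{17}$$

We build orthogonal projections $P_k,Q_k$ in $R$ rounds, starting from $P_0=Q_0=0$. Define the residual $X^{(k)}=X-P_kXQ_k$. It depends linearly on $X$, so the residuals of $\operatorname{span}\mathcal X$ form a subspace of dimension at most $L$. Apply Lemma 3 to this subspace to obtain random $P$ and $Q$. For $X\in\mathcal D$, put
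$$\eta_k(X)=\min\big\{\|PX^{(k)}Q\|_F^2/\|X^{(k)}\|_F^2,\ K\gamma^2\big\},$$
with $\eta_k(X)=K\gamma^2$ if $X^{(k)}=0$.

Let $P_{k+1}$ project onto the sum of the ranges of $P_k$ and $P$, and define $Q_{k+1}$ similarly. The matrix $P_kXQ_k+PX^{(k)}Q$ is fixed by the orthogonal projection $Y\mapsto P_{k+1}YQ_{k+1}$. Therefore
$$\|X^{(k+1)}\|_F^2\le\|X^{(k)}-PX^{(k)}Q\|_F^2\le e^{-\eta_k(X)}\|X^{(k)}\|_F^2.\tag{18}$$

Let $\tau=\delta/(K\gamma^2)$. Since $e^{-z}\le1-(1-\delta)z$ on $[0,\delta]$, Lemma 3 gives $\mathbb Ee^{-\tau\eta_k(X)}\le e^{-(1-7\delta)\tau\gamma^2}$ for each $X\in\mathcal D$. In each round we can thus select an outcome $(P,Q)$ that multiplies the potential
$$\sum_{X\in\mathcal D}\exp\Big(-\tau\sum_{j<k}\eta_j(X)\Big)$$
by at most $e^{-(1-7\delta)\tau\gamma^2}$. The potential starts below $L^2$. After $R$ rounds, every $X\in\mathcal D$ therefore satisfies
$$\sum_{k<R}\eta_k(X)\ge(1-7\delta)R\gamma^2-\frac{2K\gamma^2\ln L}{\delta}\ge(1-8\delta)R\gamma^2,$$
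where the last step uses $m_2\ge C\ln L$. By (17) and (18),
$$\frac{\|P_RXQ_R\|_F^2}{\|X\|_F^2}\ge1-e^{-(1-8\delta)R\gamma^2}\ge(1-10\delta)r_1 .$$
The ranks of $P_R$ and $Q_R$ are at most $m_1$ and $m_2$. Any $A$ and $B$ whose row spaces contain their ranges have the required property. □

## Appendix C. Proofs of Theorems 3 and 5

In both theorems $n\to\infty$, so the events in Theorem 1 have probability tending to one. On these events, the following bounds hold uniformly in $A$ and $B$.

- If $\lambda\to\infty$, then $\nu\to0$, and (3) gives $H\le(1+o(1))r_0$.
- If $\lambda\to0$, then (4) and (5) give $H\le(1+o(1))r_1$.
- If $\lambda\ge1$, then $\nu\le2$, and (3) gives $H\le(1+4C_0)r_0$.
- If $\lambda<1$, then $\nu\le2/\lambda$, and (3) gives $H\le(1+4C_0)m_1/(nL)$. Together with (4), this gives $H=O(r_1)$.

**Proof of Theorem 3.** The lower bounds are given by Theorem 2. For the upper bounds, note that $\|G_i-G_j\|_F^2/2$ is a $\chi^2_{n^2}$ variable and that $\ln L=o(n)$. So, with probability tending to one,
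$$\min_{i\ne j}\|G_i-G_j\|_F^2=(2+o(1))n^2.\tag{19}$$
Applying (2) to $Y_l=AG_lB^T$ gives $r(\{G_l\};A,B)\le(1+o(1))H(A,B)$ for all $A,B$. The four bounds above complete the proof. □

**Proof of Theorem 5.** The upper bounds follow from the same four estimates, because $\sum_l\|G_l\|_F^2=(1+o(1))Ln^2$ with probability tending to one.

For the lower bounds, follow the proof of Theorem 2 with the total energy in place of the individual differences. The bound $r_0$ and Case 1 now need only the expectation in Lemma 1. In Case 2, Lemma 3 and (18) give in each round an outcome that multiplies $\sum_l\|X_l^{(k)}\|_F^2$ by at most $1-(1-6\delta)\gamma^2$. The conclusion then follows from (17), which requires only that $L$ and $m_2$ be large. □

## Appendix D. Proof of Theorem 4

After division by $\sigma$, the observation is $y_T+g$, where $y_l=AX_lB^T/\sigma$ is regarded as a vector and $g$ is standard Gaussian. The probability that the Bayes rule is correct is
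$$P_c=\frac1L\,\mathbb E\max_lz_l,\qquad z_l=\exp\big(\langle g,y_l\rangle-\|y_l\|^2/2\big).\tag{20}$$

We first recall that the regular simplex is the worst configuration with a given minimum distance. This is a known consequence of the high-dimensional case of the Kneser–Poulsen problem (see [25]). We include a short proof by Gaussian interpolation [26].

**Lemma 4.** *Fix $c>4$. If $\|y_i-y_j\|^2\ge c\ln L$ for all $i\ne j$, then $P_c\to1$ as $L\to\infty$, uniformly over such configurations.*

**Proof.** Put $\Delta^2=c\ln L$, and let $y_1',\dots,y_L'$ be orthogonal vectors of norm $\Delta/\sqrt2$. For $\tau\in[0,1]$, form the variables $z_l$ from the vectors $(\sqrt\tau\,y_l,\sqrt{1-\tau}\,y_l')$. Let $F(z)=(\sum_lz_l^q)^{1/q}$ with $q>1$, and put $a_{ij}=\mathbb E\,z_iz_j\partial_{ij}F(z)$. Then $a_{ij}\le0$ for $i\ne j$, and homogeneity of $F$ gives $\sum_ja_{ij}=0$. Gaussian integration by parts yields
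$$\frac d{d\tau}\mathbb EF(z)=\frac12\sum_{i,j}\big(\langle y_i,y_j\rangle-\langle y_i',y_j'\rangle\big)a_{ij}=-\frac14\sum_{i\ne j}\big(\|y_i-y_j\|^2-\Delta^2\big)a_{ij}\ge0.$$
Letting $q\to\infty$ shows that $P_c$ is at least its value for the $y_l'$. That value is $\Pr\{\Delta/\sqrt2+g_1>\max_{2\le l\le L}g_l\}$, with independent standard Gaussian $g_l$. It tends to one because $c/2>2$. □

*Upper bounds on the error.* In (a) with $x>1$, combine Lemma 4 with (16), for a small fixed $\delta$.

In (b), fix $\alpha\in(0,\min\{1,x\})$ and apply Theorem 2 to any $\lfloor\alpha L\rfloor$ of the images. Since $m_1/(Lm_2)\to0$, the value of $r_1$ for this subset is $(1+o(1))r_1/\alpha$. Within the subset we therefore obtain $\|y_i-y_j\|^2\ge(4x/\alpha-o(1))\ln L$. By Lemma 4, the Bayes rule for the subset alone is correct on the full database with probability at least $\alpha-o(1)$. Now let $\alpha\uparrow\min\{1,x\}$.

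*Lower bounds on the error.* Fix $\delta\in(0,1/2)$. In (20), use
$$\max_lz_l\le L^{1-\delta}+\sum_lz_l\mathbf 1\{z_l>L^{1-\delta}\}.$$
By a change of measure, the $l$th summand has expectation
$$\Pr\big\{\|y_l\|^2/2+\|y_l\|g_1>(1-\delta)\ln L\big\}.$$
If $\|y_l\|^2\le2(1-2\delta)\ln L$, Chebyshev's inequality bounds this by $2/(\delta^2\ln L)$. Hence
$$P_c\le o(1)+\frac1L\,\#\big\{l:\|y_l\|^2>2(1-2\delta)\ln L\big\}.\tag{21}$$

Take Gaussian images that satisfy Theorem 1 and (19), and scale them so that $d_{min}^2=s\sigma^2$. Then
$$\|y_l\|^2=(1+o(1))\frac s{2n^2}\|AG_lB^T\|_F^2,$$
where the factor $1+o(1)$ does not depend on $l$, $A$ or $B$.

In (a), inequality (3) shows that the average of $\big|\|y_l\|^2-2x\ln L\big|$ is $o(\ln L)$, uniformly in $A$ and $B$. If $x<1$, choose $\delta$ with $x<1-2\delta$. Then (21) gives $P_c\to0$.

In (b), inequality (5) shows that the average of $\|y_l\|^2$ is at most $(2x+o(1))\ln L$, again uniformly. Markov's inequality and (21) give $P_c\le x/(1-2\delta)+o(1)$. Letting $\delta\downarrow0$ completes the proof. □
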